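# Characterizing Noise-Tolerant Learning with Bounded Memory: One Eigenvalue per Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every finite concept class under a fixed distribution, how many noisy examples a one-pass learner with $s$ bits of memory needs. Labels are flipped at a known rate $(1-\delta)/2$, and running time is not restricted. The answer is $1/(\delta^2\Lambda)$, where $\Lambda$ is the smallest possible sum of the $s$ largest covariance eigenvalues of a nontrivial prior on the class. This holds whenever $s$ lies between a polylogarithm and $\delta^{-2}$ divided by a polylogarithm. It is tight up to polylogarithmic factors, a factor of two in the error $\epsilon$, and an additive term $(\epsilon\delta)^{-2}$. Up to the same losses, no learner in this range has a smaller product of memory and sample size than the best simulated statistical query algorithm. As examples, we compute the tradeoff for parities, and we determine which tradeoff curves can occur.

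## 1 Introduction

Kearns [11] introduced statistical queries (SQ) as a way to design learners that tolerate random classification noise [1]. Under a fixed distribution, their power is understood up to polynomials. Weak learning was characterized by Blum et al. [2], and Yang [18] gave a proof based on eigenvalues. For strong learning there are, among others, the dimension of Simon [15] and the simple dimension $d_0$ of Szörényi [17]. The latter paper ends by naming the real objective: a characterization of learning under random noise itself.

Some resource must be limited to make this a new question, since a learner that can store and search through its sample learns every finite class. If the resource is time, then noise tolerance can exceed SQ learning at constant noise rates [3] and for unknown distributions [5]. A characterization would require lower bounds on running time, and we do not address that version. We limit *memory*, and we ask for the sample complexity itself, not just whether it is polynomial.

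Let each label have correlation $\delta$ with the true one. Call a prior on the class $\mathcal F$ *nontrivial* if no single hypothesis is accurate for more than half of its mass. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its covariance operator. Our main result (Corollary 8) is that the number of examples needed in one pass with $s$ bits is

$$\frac1{\delta^2}\cdot\sup_{\text{nontrivial priors}}\ \frac1{\lambda_1+\dots+\lambda_s}\ . \tag{1}$$

The upper and lower bounds differ by powers of $L\approx\log(|\mathcal F|/(\epsilon\delta))$, a factor of two in the error $\epsilon$, and an additive $(\epsilon\delta)^{-2}$. They hold for $L^2\lesssim s\lesssim\delta^{-2}/L^5$, so the result concerns high noise, $\delta\lesssim L^{-7/2}$. For parities, the upper end of the range is optimal up to powers of $L$.

Within this range, and up to these losses, there are three consequences.

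- A learner with $s$ bits and $m$ examples yields an SQ learner, with queries of norm at most 1, whose tolerances satisfy $\sum_i\tau_i^{-2}\lesssim\delta^2ms$. So simulating statistical queries minimizes the product $ms$ for every class (Corollary 10).
- For $M\ge s$ uncorrelated concepts, it is optimal to test them $s$ at a time, whatever algebraic structure they have (Example 12).
- Doubling the memory at most halves the sample size. Apart from monotonicity, this is the only constraint on the shape of the curve (Proposition 13).

**Related results.** Steinhardt, Valiant and Wager [16] simulated SQ algorithms in small memory by recording only informative answers. Our upper bound uses this idea. Following Raz [12], Garg, Raz and Tal [8] showed that SQ dimension $d$ forces $\Omega(\log^2d)$ bits or $d^{\Omega(1)}$ examples. Gonen, Lovett and Moshkovitz [9] gave bounds for general classes that match up to polynomials in part of the parameter range.

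For noisy parities on $n$ variables, Garg, Kothari, Liu and Raz [7] proved that $\Omega(n^2/\delta)$ bits or $2^{\Omega(n)}$ examples are needed. The optimal memory bound $\Omega(n^2/\delta^2)$ was obtained recently, against $2^{n/100}$ examples in [19] and against $2^{bn}$ examples for any fixed $b<1/2$ in [20]. These results locate the memory threshold more precisely than we do, and they also cover constant noise. We determine the sample complexity below the threshold: for parities it is $2^n/(s\delta^2)$ up to powers of $L$. Noise-free parities with nearly $2^n$ examples are studied in [21].

The closest sharp bounds on the product of memory and sample size are those of Shamir [14], for a biased coordinate in a product distribution, and of Dagan and Shamir [4], under a condition on higher-order correlations. Formula (1) needs no such condition and involves pairwise correlations only.

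**Organization of the paper.** Section 2 defines the model and Sect. 3 the dimension. The upper bound is proved in Sect. 4, and the lower bound and the characterization in Sect. 5. Section 6 relates the dimension to SQ learning and to $d_0$. Section 7 contains the examples, and Sect. 8 some open problems.

## 2 Preliminaries

Fix a finite domain $X$ and a distribution $\mathcal D$ with full support on it. A *concept* is a map $X\to\{-1,1\}$, and $\mathcal F$ is a nonempty set of concepts. For real functions on $X$ we write $\langle f,g\rangle=\mathbb E_{x\sim\mathcal D}[f(x)g(x)]$ and $\|f\|^2=\langle f,f\rangle$. The orthogonal projection onto a subspace $U$ is $P_U$. A hypothesis $h$ has *accuracy* $\gamma$ for the target $f^*$ if $\langle f^*,h\rangle\ge\gamma$.

A *noisy example* is a pair $(x,y)$, where $x\sim\mathcal D$ and $y\in\{-1,1\}$ has conditional mean $\delta f^*(x)$. Examples are independent.

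**Definition 1.** *A learner with $s$ bits and $m$ examples has at most $2^s$ states and a fixed initial state $V_0$. On reading the $t$-th example it moves to a state $V_t$, which is an arbitrary function of $t$, $V_{t-1}$ and that example. Its output is a concept determined by $V_m$. A randomized learner is a distribution over such learners. The* noisy learning complexity $\mathrm{NLC}_{\mathcal F}(s,\delta,\gamma)$ *is the least $m$ for which some randomized learner with $s$ bits achieves accuracy $\gamma$ with probability at least $2/3$ for every target in $\mathcal F$.*

The learner may depend on $\mathcal F$, $\mathcal D$, $\delta$ and $\gamma$. Throughout, $0<\epsilon<1/2$, $0<\delta\le1/2$ and

$$L:=\left\lceil\log_2\frac{2|\mathcal F|}{\epsilon\delta}\right\rceil .$$

All constants hidden by $O(\cdot)$ are absolute. We use three standard facts.

- If two concepts each have correlation at least $1-\epsilon$ with a third, then their own correlation is at least $1-2\epsilon$ [17, Observation 2].
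- Let $J$ be odd, and let each of $J$ independent estimates lie in a given interval with probability at least $3/4$. By Hoeffding's inequality, their median lies outside the interval with probability at most $e^{-J/8}$.
- (Freedman [6].) Consider martingale differences bounded in absolute value by $b$, with total conditional variance at most $\sigma^2$. Their sum is at most $O(\sigma\sqrt u+bu)$ with probability at least $1-e^{-u}$.

## 3 The Spectral Dimension

A *prior* is a distribution $\pi$ on $\mathcal F$. Its mean is $B=\mathbb E_{f\sim\pi}f$, and its covariance operator is

$$g\mapsto\mathbb E_{f\sim\pi}\big[\langle f-B,g\rangle(f-B)\big].$$

Let $\lambda_1(\pi)\ge\lambda_2(\pi)\ge\cdots$ be the eigenvalues of this operator, padded with zeros, and put $\Lambda_k(\pi)=\lambda_1(\pi)+\dots+\lambda_k(\pi)$. By the variational principle for eigenvalues,

$$\Lambda_k(\pi)=\max_{\dim U\le k}\mathbb E_\pi\|P_U(f-B)\|^2=\max_{\dim U\le k}\tfrac12\,\mathbb E_\pi\|P_U(f-f')\|^2, \tag{2}$$

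where $f$ and $f'$ are independent.

**Definition 2.** *A prior $\pi$ is* $\gamma$-nontrivial *if $\pi\{f:\langle f,h\rangle\ge\gamma\}\le1/2$ for every concept $h$. For $k\ge1$, the* spectral dimension of order $k$ *is*

$$\mathrm{SpDim}_k(\mathcal F,\gamma):=\sup\{1/\Lambda_k(\pi):\ \pi\text{ is }\gamma\text{-nontrivial}\}.$$

*It is $0$ if there is no such prior.*

Nontriviality and centering at the mean come from Simon [15]. The use of eigenvalues in this context comes from Yang [18].

**Observation 3.** As functions of $k$, $\mathrm{SpDim}_k$ is nonincreasing and $k\cdot\mathrm{SpDim}_k$ is nondecreasing. Indeed, $\Lambda_k$ is nondecreasing and $\Lambda_k/k$ is nonincreasing. Furthermore, the covariance operator of a $(1-\epsilon)$-nontrivial prior has rank at most $|\mathcal F|$ and trace $\mathbb E_\pi[1-\langle f,f'\rangle]\ge\epsilon/2$. Hence

$$2^{-L}/\delta\le\epsilon/(2|\mathcal F|)\le\Lambda_k(\pi)\le1 .$$

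## 4 Learning with Few Counters

We first show how to locate the projection of the target on a subspace. The dimension of the subspace affects the memory but not the number of examples.

**Lemma 4.** *Let $\dim U\le k\le|\mathcal F|$ and $2^{-L}/6\le r\le2$. With $O(kL^2)$ bits and $O(L/(\delta r)^2)$ examples one can find $g\in\mathcal F$ such that $\|P_U(g-f^*)\|\le r$ with probability at least $1-2^{-L}/10$.*

*Proof.* Take an orthonormal basis $(u_j)$ of $U$. Read $J=\Theta(L)$ groups of $n=\lceil256/(\delta r)^2\rceil$ examples. For each group and each $j$, store the sum of $y\,u_j(x)/(n\delta)$ over the group.

For any unit vector $u\in U$, the sums of one group give an unbiased estimate of $\langle f^*,u\rangle$ with variance at most $r^2/256$. Its error exceeds $r/8$ with probability at most $1/4$. Use these estimates for the at most $|\mathcal F|^2$ directions of the nonzero vectors $P_U(f-f')$, where $f,f'\in\mathcal F$. With probability at least $1-2^{-L}/20$, the median over the groups has error at most $r/8$ in all these directions.

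Let $C$ be a large constant. Since $\|u_j\|=1$ and $knJ=2^{O(L)}$, all values $|u_j(x)|$ encountered are at most $2^{CL}$, except with probability $2^{-L}/20$. Rounding each summand to a multiple of $2^{-CL}$ changes each estimate by at most $\sqrt k\,n2^{-CL}\le r/8$. Thus $O(L)$ bits per sum suffice.

Return any $g\in\mathcal F$ that agrees with all the medians to within $r/4$. (After an overflow, or if there is no such $g$, return an arbitrary member of $\mathcal F$.) Outside the failure events, $f^*$ qualifies. Using the direction of $P_U(g-f^*)$ then gives $\|P_U(g-f^*)\|\le r/2$. □

**Theorem 5.** *Let $d:=\mathrm{SpDim}_k(\mathcal F,1-\epsilon)$. Then $\mathcal F$ can be learned with accuracy $1-2\epsilon$ using $O(kL^2)$ bits and $O\big((L^3d+L^2\epsilon^{-2})/\delta^2\big)$ examples.*

*Proof.* We may assume $k\le|\mathcal F|$. The learner maintains a set $G$ of candidates, initially $\mathcal F$, and gives up if $G$ becomes empty. Let $\pi$ be uniform on $G$. All choices below are fixed functions of $G$. We describe one step, assuming that $f^*\in G$ and that all estimates are correct.

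*Case 1: $\pi$ is not $(1-\epsilon)$-nontrivial.* Some concept $h$ has correlation at least $1-\epsilon$ with more than half of $G$. Estimate $\langle f^*,h\rangle$ to within $\epsilon/2$, using $O(L/(\epsilon\delta)^2)$ examples and failure probability at most $2^{-L}/10$. If the estimate is at least $1-3\epsilon/2$, output $h$. Otherwise remove all $f$ with $\langle f,h\rangle\ge1-\epsilon$.

In the remaining cases $\pi$ is nontrivial. Put $\kappa=1/d$, let $U$ attain the maximum in (2), and measure distances by $\mathrm{dist}(f,g)=\|P_U(f-g)\|\le2$. Let $r_*=\sqrt\kappa/6$.

*Case 2: every ball of radius $r_*$ centered in $\mathcal F$ contains at most half of $G$.* Apply Lemma 4 with radius $r_*$. Keep the candidates within distance $r_*$ of the returned concept.

*Case 3: the ball of radius $r_*$ around some $g_0\in\mathcal F$ contains more than half of $G$.* Consider the $O(L)$ radii $r_j=2^j\sqrt\kappa/2<2$, $j\ge0$, and let $p_j=\pi\{f:\mathrm{dist}(f,g_0)>r_j\}$. The mean minimizes the average squared distance, so

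$$\kappa\le\Lambda_k(\pi)\le\mathbb E_\pi\,\mathrm{dist}(f,g_0)^2\le\frac\kappa4+\sum_j4r_j^2p_j .$$

Hence some pair $(r,p)=(r_j,p_j)$ satisfies $r^2p=\Omega(\kappa/L)$. Apply Lemma 4 with radius $r/3$, obtaining $g$.

- If $\mathrm{dist}(g,g_0)\le2r/3$, remove the candidates at distance more than $r$ from $g_0$. We call this a *default step*.
- Otherwise $\mathrm{dist}(f^*,g_0)>r/3\ge r_*$. Remove the ball of radius $r_*$ around $g_0$.

No step removes the target. Every step halts or removes a candidate, so there are at most $|\mathcal F|$ steps. All estimates are therefore correct with probability at least $9/10$, and then the output has accuracy $1-2\epsilon$.

Every nondefault step halts or at least halves $G$. There are $O(L)$ such steps, each using $O(L(d+\epsilon^{-2})/\delta^2)$ examples. A default step uses $O(L/(\delta r)^2)=O(L^2pd/\delta^2)$ examples and multiplies $|G|$ by $1-p>0$. The values $p$ of the default steps thus sum to at most $\ln|\mathcal F|$. This gives the bound on the number of examples.

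Finally, $G$ is determined by the current step number together with the step numbers and outcomes of the earlier nondefault steps. This record takes $O(L^2)$ bits. □

## 5 Characterizing the Sample Complexity

For the lower bound we compare the target with a reference distribution and follow the likelihood ratio of the learner's state. As in [8], we discard a target when this ratio becomes large.

Two further ideas make the bound sharp. First, we test the ratio on dyadic time intervals, and show that an interval discards prior mass proportional to its length. Each example is then charged only logarithmically many times. Second, Freedman's inequality with a union bound over the states would work only up to $s\approx1/\delta$. The following lemma takes us to $1/\delta^2$. It is a martingale version of an upper restricted isometry bound, proved by Maurey's sampling method as in [13, 10].

**Lemma 6.** *Let $Z_1,\dots,Z_\ell$ be independent copies of a finitely valued random variable $z$, where $\ell\le2^{2L}$. For each $t$, let $\psi_t(f,z)$ be a real function of $f\in\mathcal F$ and $z$ that is determined by $Z_1,\dots,Z_{t-1}$. For a distribution $\mu$ on $\mathcal F$ put*

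$$a_t^\mu(z)=\mathbb E_{f\sim\mu}\psi_t(f,z),\qquad\sigma_\mu^2=\sum_t\mathbb E_z\,a_t^\mu(z)^2 .$$

*With probability at least $1-2^{-4L}$, the bound*

$$\sum_ta_t^\mu(Z_t)^2=O(L\sigma_\mu^2+L^3)$$

*holds simultaneously for all $\mu$ such that $\mathbb E_{f\sim\mu}\psi_t(f,z)^2\le1$ for all $t$ and $z$.*

*Proof.* Fix $\beta\in\{1,1/2,\dots,2^{-L}\}$. A *list* consists of $J=16L+1$ groups of $64/\beta^2$ members of $\mathcal F$. There are $2^{O(L^2/\beta^2)}$ lists. For a list, let $\hat a_t(z)$ be the median of the $J$ group averages of $\psi_t(\cdot,z)$. Let $e_t$ be the indicator of $|\hat a_t(Z_t)|\ge3\beta/4$, and let $p_t=\mathbb P_z[|\hat a_t(z)|\ge3\beta/4]$.

Since $1+(e-1)p_t\le e^{2p_t}$, the process $\exp\big(\sum_{i\le t}(e_i-2p_i)\big)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-2^{-4L}$ all values of $\beta$ and all lists satisfy

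$$\sum_te_t\le2\sum_tp_t+O(L^2/\beta^2). \tag{3}$$

Fix such an outcome and a distribution $\mu$ satisfying the moment condition. Draw the members of a list independently from $\mu$. For any $t$ and $z$, Chebyshev's inequality shows that a group average is within $\beta/4$ of $a_t^\mu(z)$ with probability at least $3/4$. So $|\hat a_t(z)-a^\mu_t(z)|>\beta/4$ has probability at most $e^{-J/8}\le1/\ell$. Averaging (3) over the random list gives

$$|\{t:|a_t^\mu(Z_t)|\ge\beta\}|\le2\sum_t\mathbb P_z\big[|a_t^\mu(z)|\ge\beta/2\big]+3+O(L^2/\beta^2)\le\frac{8\sigma_\mu^2+O(L^2)}{\beta^2}.$$

Thus the terms with $\beta\le|a_t^\mu(Z_t)|<2\beta$ contribute $O(\sigma_\mu^2+L^2)$ to the sum of squares. The terms with $|a_t^\mu(Z_t)|<2^{-L}$ contribute at most 1 in total, and $|a_t^\mu|\le1$ always. Summing over the $L+1$ values of $\beta$ finishes the proof. □

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. If $k:=s+L$ satisfies $k\le c/(\delta^2L^5)$, then*

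$$\mathrm{NLC}_{\mathcal F}(s,\delta,1-\epsilon)\ge\frac{c\cdot\mathrm{SpDim}_k(\mathcal F,1-\epsilon)}{\delta^2L^4}.$$

*Proof.* Fix a $(1-\epsilon)$-nontrivial prior $\pi$ with mean $B$, and let $\Lambda=\Lambda_k(\pi)$. Consider a learner with $m<c/(\delta^2\Lambda L^4)$ examples. We show that it succeeds with probability less than $2/3$ when the target $f$ is drawn from $\pi$.

By averaging, we may assume that the learner is deterministic. The case $m=0$ follows from nontriviality. Otherwise we round $m$ up to a power of two, ignoring the extra examples. Then $\delta^2m\Lambda L^4\le2c$, and $m\le2^{2L}$ by Observation 3. Put $\zeta=1/(10L)$. If $c$ is small, then $4\delta\le\zeta$.

*The reference distribution.* Let $\mathbb P_0$ and $\mathbb E_0$ refer to independent examples $(x_t,y_t)$ whose labels have conditional mean $\delta B(x_t)$. The likelihood ratio of the $t$-th example under target $f$ is

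$$r_t(f)=1+\delta\,\xi_t\,(f-B)(x_t),\qquad\text{where }\ \xi_t=\frac{y_t}{1+\delta y_tB(x_t)} .$$

Here $|\xi_t|\le2$ and $\mathbb E_0[\xi_t\mid x_t]=0$.

*Flagging targets.* Consider the dyadic intervals $I=(a,b]\subseteq(0,m]$. By induction on the length, define

$$W_I(f)=\prod_{t\in I}r_t(f)\cdot\mathbf 1[f\text{ is not flagged on any dyadic }J\subsetneq I],$$

$$w_I(f)=\mathbb E_0[W_I(f)\mid V_a,V_b],$$

and call $f$ *flagged on $I$* if $w_I(f)>1+\zeta$. The set $H_I$ of concepts flagged on $I$ is determined by $V_a$ and $V_b$. Nothing is flagged on an interval of length one, since $r_t\le1+4\delta$. Writing $W_I^*(f)=W_I(f)\mathbf 1[f\notin H_I]$, we have

$$\mathbb E_0[W_I^*(f)\mid V_a,V_b]\le1+\zeta. \tag{4}$$

Given the states at the endpoints of several consecutive intervals, the corresponding blocks of examples are independent. The law of each block depends only on the states at its own two endpoints. So the bounds (4) multiply. Applied to the two halves of $I$, this gives $w_I(f)\le(1+\zeta)^2$.

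For dyadic $I=(a,b]$ and $a\le t<b$, let $W_{a,t}(f)$ be the product of $W_J^*(f)$ over the maximal dyadic intervals $J\subseteq(a,t]$. There are at most $2L$ of them, so

$$0\le\mathbb E_0[W_{a,t}(f)\mid V_a,V_t]\le(1+\zeta)^{2L}\le2. \tag{5}$$

Note that $W_{a,t}(f)$ equals $\prod_{a<i\le t}r_i(f)$ if $f$ is flagged on no dyadic subinterval of $(a,t]$, and is zero otherwise.

Apply (4) to $(0,m]$. The output is determined by $V_m$ and $\pi$ is nontrivial, so the probability that the learner succeeds and the target is never flagged is at most $(1+\zeta)/2\le0.55$.

If the target is flagged somewhere, take a flagged interval $I=(a,b]$ with the smallest $b$, and among these the shortest. For target $f$, the probability that this rule selects a given $I$ is at most

$$\mathbb E_0\big[W_{0,a}(f)\,W_I(f)\,\mathbf 1[f\in H_I]\big]\le2(1+\zeta)^2\,\mathbb P_0[f\in H_I].$$

Therefore

$$\mathbb P[\text{success}]\le0.55+3\sum_I\mathbb E_0\,\pi(H_I). \tag{6}$$

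We claim that every dyadic interval $I$ of length $\ell\ge2$ satisfies

$$\mathbb E_0\,\pi(H_I)=O\big(\delta^2\ell\Lambda L^3+\delta\ell L\,2^{-4L}\big). \tag{7}$$

The lengths of these intervals sum to at most $2Lm$. So (7) bounds the sum in (6) by $O(\delta^2m\Lambda L^4+\delta)=O(c+\sqrt c)$, which proves the theorem for small $c$. It remains to prove (7).

*A martingale representation.* Fix $I=(a,b]$, and condition on the value of $V_a$ for the rest of the proof. This does not change the distribution of the examples in $I$. Write $H_v$ for the value of $H_I$ when $V_b=v$. Flags only decrease the products, so telescoping gives

$$W_I(f)\le1+\delta\sum_{t\in I}W_{a,t-1}(f)\,\xi_t\,(f-B)(x_t).$$

Let $\omega_t(f)=\mathbb E_0[W_{a,t-1}(f)\mid V_{t-1}]$, which lies in $[0,2]$ by (5). The state $V_b$ is determined by $V_{t-1}$ and the examples $t,\dots,b$, and these examples are independent of the earlier ones. Hence

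$$w_I(f)\le1+\delta\,\mathbb E_0\Big[\sum_{t\in I}\psi_t(f)\ \Big|\ V_b\Big],\qquad\psi_t(f):=\omega_t(f)\,\xi_t\,(f-B)(x_t). \tag{8}$$

Note that $|\psi_t(f)|\le8$.

Let $U$ be spanned by $k$ leading eigenvectors of the covariance operator, or by all of them if there are fewer. Put $A_f=P_U(f-B)$ and $R_f=f-B-A_f$. Then $\mathbb E_\pi\|A_f\|^2=\Lambda$. Every unit vector $u$ satisfies $\mathbb E_\pi\langle R_f,u\rangle^2\le\lambda_{k+1}\le\Lambda/k$. By Cauchy-Schwarz it follows that

$$\big\|\mathbb E_\pi[g(f)R_f]\big\|^2\le\frac\Lambda k\,\mathbb E_\pi g(f)^2\qquad\text{for all }g:\mathcal F\to\mathbb R. \tag{9}$$

Let $\rho=K\delta^2\ell\Lambda L^3$, where $K$ is a large absolute constant. Call a state $v$ *large* if $\pi(H_v)\ge\rho$. Call a point $x$ *heavy* if $\mathbb E_\pi A_f(x)^2>\rho$, and *light* otherwise. By Markov's inequality, the heavy points have probability at most $\Lambda/\rho$.

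Split $\psi_t=\psi_t^{(1)}+\psi_t^{(2)}+\psi_t^{(3)}$ according to

$$f-B=(f-B)\mathbf 1_{\rm heavy}+A_f\mathbf 1_{\rm light}+R_f\mathbf 1_{\rm light}.$$

For each $f$, all three parts are martingale difference sequences, because $\mathbb E_0[\xi_t\mid x_t]=0$.

*The first part.* Its terms are bounded by 8, and its total conditional variance is at most $64\ell\Lambda/\rho$. By Freedman's inequality, with probability at least $1-2^{-4L}$ all $f\in\mathcal F$ satisfy

$$\sum_t\psi_t^{(1)}(f)\le O\big(\sqrt{L\ell\Lambda/\rho}+L\big). \tag{10}$$

*The second part.* Define $N\ge0$ by $N^2=\mathbb E_\pi\big(\sum_t\psi_t^{(2)}(f)\big)^2$. Martingale differences are orthogonal, so

$$\mathbb E_0N^2\le16\,\ell\Lambda. \tag{11}$$

*The third part.* For a large state $v$, let $\mu_v$ be $\pi$ conditioned on $H_v$, and let $a_t^v=\mathbb E_{\mu_v}\psi_t^{(3)}(f)$. For fixed $v$ these are martingale differences. Applying (9) to $g=\omega_t\mathbf 1_{H_v}/\pi(H_v)$ bounds their total conditional variance by

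$$\sigma^2:=\frac{16\,\ell\Lambda}{k\rho}.$$

At a light point, $\mathbb E_{\mu_v}A_f(x)^2\le\rho/\pi(H_v)\le1$. Also $R_f^2\le8+2A_f^2$. Thus $\mathbb E_{\mu_v}\psi_t^{(3)}(f)^2\le160$ for every possible example.

We may therefore apply Lemma 6 to $\psi^{(3)}_t/13$. It gives a number $Q=\Theta(L\sigma^2+L^3)$ such that, with probability at least $1-2^{-4L}$, all large $v$ satisfy

$$\sum_t(a_t^v)^2+\sigma^2\le Q.$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Hence, for each $\alpha>0$,

$$\mathbb E_0\exp\Big(\alpha\sum_ta_t^v-\frac{\alpha^2}2\Big(\sum_t(a_t^v)^2+\sigma^2\Big)\Big)\le1 .$$

Take $\alpha=\sqrt{k/Q}$, and use Markov's inequality and a union bound over the at most $2^s$ states. Outside a further event of probability $2^{-4L}$, all large $v$ satisfy

$$\sum_ta_t^v\le\frac{\alpha Q}2+\frac{s+4L}\alpha\le5\sqrt{kQ}=O\big(\sqrt{L\ell\Lambda/\rho}+\sqrt{kL^3}\big). \tag{12}$$

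*Combining the parts.* By the choice of $\rho$ and the assumption on $k$, the bounds in (10) and (12) add up to $O\big((K^{-1/2}+c^{1/2})/(\delta L)\big)$. Choose first $K$ large and then $c$ small, so that this is at most $\zeta/(2\delta)$. Then, outside an event of probability $3\cdot2^{-4L}$, every large $v$ satisfies

$$\mathbb E_\pi\Big[\mathbf 1_{H_v}(f)\sum_t\psi_t(f)\Big]\le\frac{\zeta}{2\delta}\,\pi(H_v)+N\sqrt{\pi(H_v)} .$$

On the exceptional event, the left side is at most $8\ell$.

Let $\bar\rho=\mathbb E_0\big[\pi(H_{V_b})\mathbf 1[V_b\text{ is large}]\big]$. Flagged concepts have $w_I(f)-1>\zeta$. So (8), (11) and Cauchy-Schwarz give

$$\zeta\bar\rho\le\frac\zeta2\,\bar\rho+4\delta\sqrt{\bar\rho\,\ell\Lambda}+24\,\delta\ell\,2^{-4L}.$$

Consequently $\bar\rho=O(\delta^2\ell\Lambda L^2+\delta\ell L2^{-4L})$. Since $\mathbb E_0\pi(H_I)\le\rho+\bar\rho$, this proves (7) for each value of $V_a$, and hence also without the conditioning. □

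Together, the two theorems give the characterization.

**Corollary 8.** *There are absolute constants $c',C>0$ such that, for every class $\mathcal F$, every distribution $\mathcal D$ and every integer $s$ with $CL^2\le s\le c'/(\delta^2L^5)$, the value $d:=\mathrm{SpDim}_s(\mathcal F,1-\epsilon)$ satisfies*

$$\mathrm{NLC}_{\mathcal F}(s,\delta,1-\epsilon)\ge\frac{c'}{L^4}\cdot\frac d{\delta^2}\qquad\text{and}\qquad\mathrm{NLC}_{\mathcal F}(s,\delta,1-2\epsilon)\le CL^5\cdot\frac{d+\epsilon^{-2}}{\delta^2}.$$

*Proof.* For the first inequality use Theorem 7. Here $s+L\le2s$, so $\mathrm{SpDim}_{s+L}\ge d/2$ by Observation 3. For the second use Theorem 5 with $k=\Theta(s/L^2)$. By Observation 3, $\mathrm{SpDim}_k\le(s/k)d=O(L^2d)$. □

## 6 The Relation of SpDim to Statistical Query Learning

### 6.1 The Cost of an SQ Learner

A statistical query is a pair $(h,\tau)$, answered by any number within $\tau$ of $\langle f^*,h\rangle$. We allow every real function with $\|h\|\le1$, a variant also considered in [17]. The *cost* of a deterministic SQ learner is the worst-case value of $\sum_i\tau_i^{-2}$, summed over its queries. Up to a logarithmic factor, the cost divided by $\delta^2$ is the number of noisy examples used to answer the queries one after another. Let $\mathrm{cost}_{\mathcal F}(\gamma)$ be the infimum of the costs of learners that always output a concept of accuracy $\gamma$.

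**Proposition 9.** *Let $d:=\mathrm{SpDim}_1(\mathcal F,1-\epsilon)$. Then $\mathrm{cost}_{\mathcal F}(1-\epsilon)\ge d/2$ and $\mathrm{cost}_{\mathcal F}(1-2\epsilon)=O(L^2d+L\epsilon^{-2})$.*

*Proof.* Fix a nontrivial prior with mean $B$, and answer each query $(h,\tau)$ by $\langle B,h\rangle$. By Chebyshev's inequality, this answer is invalid for prior mass at most $\lambda_1/\tau^2$. If the learner has cost less than $1/(2\lambda_1)$, then more than half of the mass stays consistent with all the answers. No output is accurate for all of that mass. This proves the first claim.

For the second, run the algorithm of Theorem 5 with $k=1$. Replace each use of Lemma 4 with radius $r$ by one query of tolerance $r/2$ to the unit vector spanning $U$, and return any $g\in\mathcal F$ consistent with the answer. Case 1 needs one query of tolerance $\epsilon/2$. A default step now costs $O(Lpd)$, and each of the $O(L)$ other steps costs $O(d+\epsilon^{-2})$. □

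This gives a converse to the simulation of Kearns that loses only powers of $L$ in the product of memory and sample size, apart from the error terms already present in Corollary 8.

**Corollary 10.** *Let $s+L\le c/(\delta^2L^5)$. If $\mathcal F$ can be learned with accuracy $1-\epsilon$ using $s$ bits and $m$ noisy examples, then*

$$\mathrm{cost}_{\mathcal F}(1-2\epsilon)=O\big(L^6\,\delta^2m\,(s+L)+L\epsilon^{-2}\big).$$

*Conversely, $\mathcal F$ can always be learned with accuracy $1-2\epsilon$ using $O(L^2)$ bits and $O\big(L^3(\mathrm{cost}_{\mathcal F}(1-\epsilon)+\epsilon^{-2})/\delta^2\big)$ noisy examples.*

*Proof.* Observation 3 and Theorem 7 give

$$\mathrm{SpDim}_1\le(s+L)\,\mathrm{SpDim}_{s+L}=O\big((s+L)\,\delta^2mL^4\big).$$

Now apply the second claim of Proposition 9. The converse follows from its first claim and Theorem 5 with $k=1$. □

### 6.2 The Dimension $d_0$

Recall from [17] that $d_0(\mathcal F,\gamma)$ is the largest $d$ for which there are $d$ concepts in $\mathcal F$ whose pairwise correlations are at most $\gamma$ in absolute value and differ from each other by at most $1/d$.

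**Proposition 11.** *If $d:=d_0(\mathcal F,1-3\epsilon)\ge2$, then $\mathrm{SpDim}_k(\mathcal F,1-\epsilon)\ge d/(3k)$. In the other direction,*

$$\mathrm{SpDim}_1(\mathcal F,1-\epsilon)=O\big((d_0(\mathcal F,1-\epsilon/2)+1/\epsilon)^4\big).$$

*Proof.* Let $f_1,\dots,f_d$ witness $d_0$. No concept has accuracy $1-\epsilon$ for two of them, so the uniform prior on them is nontrivial. Their pairwise correlations are within $1/(2d)$ of some $\theta\in[-1,1]$. For real numbers $b_i$ with sum zero,

$$\Big\|\sum_ib_if_i\Big\|^2=\sum_{i,j}b_ib_j\big(\langle f_i,f_j\rangle-\theta\big)\le2\sum_ib_i^2+\frac1{2d}\Big(\sum_i|b_i|\Big)^2\le3\sum_ib_i^2 .$$

So the Gram matrix of the centered concepts has norm at most 3. Hence $\lambda_1\le3/d$, which proves the first claim.

Let $d'=d_0(\mathcal F,1-\epsilon/2)$. By [17, Theorem 7], accuracy $1-\epsilon$ is achieved with $4d'\max\{d'+1,1/\epsilon\}$ queries of tolerance $\min\{1/(4d'+4),\epsilon/4\}$. The second claim now follows from Proposition 9. □

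## 7 SpDim for Parities

**Example 12.** Let $\mathcal F$ consist of $M\ge2$ pairwise uncorrelated concepts. The uniform prior is nontrivial, and its nonzero eigenvalues equal $1/M$. Any nontrivial prior has atoms of mass at most $1/2$, so its trace $\mathbb P[f\ne f']$ is at least $1/2$. Therefore

$$M/k\le\mathrm{SpDim}_k(\mathcal F,1-\epsilon)\le2M/k\qquad\text{for }k\le M.$$

For $s\le M$ in the range of Corollary 8, the sample complexity for accuracy $3/4$ is thus $M/(s\delta^2)$ up to powers of $L$. Under the uniform distribution this covers the parities of exactly $w$ out of $n$ variables, where $M=\binom nw$ and $L=O(w\log n+\log(1/\delta))$. It also covers the class of all $2^n$ parities.

The last class shows that the restriction on $s$ is necessary. Take $\delta=2^{-n/10}$. With $\delta^{-2}/n^6$ bits and $n$ large, $2^n/\mathrm{poly}(n)$ examples are needed. With $O(n^2/\delta^2)$ bits, the learner can store $O(n/\delta^2)=O(n2^{n/5})$ examples and output the parity that fits them best.

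By changing the distribution, the same class realizes every curve permitted by Observation 3, up to powers of $\log|\mathcal F|$. In particular, the SQ cost alone does not determine the tradeoff.

**Proposition 13.** *Let $g$ be a nonincreasing function on $\{1,\dots,2^n\}$ such that $k\,g(k)$ is nondecreasing and $g(2^n)=1$. Then there is a distribution on $\{0,1\}^n$ under which the class $\mathcal F$ of all parities satisfies*

$$g(k)/2\le\mathrm{SpDim}_k(\mathcal F,7/8)\le8n^3g(k)\qquad\text{for all }k\le2^n .$$

*Proof.* For $1\le j\le n$, define $\mathcal D_j$ as follows. Choose one of the $n$ cyclic windows of $j$ consecutive coordinates uniformly, fill it with uniform bits, and set the other coordinates to zero. This distribution has at most $n2^j$ atoms, each of mass at most $2^{-j}$. Under it, distinct parities disagree with probability at least $1/(2n)$.

Let $\mathcal D$ give weight $\alpha_j=1/(2n\,g(2^j))$ to $\mathcal D_j$. The remaining weight, which is at least $1/2$, goes to the uniform distribution.

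Distinct parities have correlation at most $1/2$ under $\mathcal D$, so the uniform prior is $7/8$-nontrivial. Its nonzero eigenvalues are the numbers $\mathcal D(x)$ with $x\ne0$. Hence

$$\Lambda_k\le k2^{-n}+\sum_j\alpha_j\min\{1,k2^{-j}\}.$$

The assumptions on $g$ give $k2^{-n}\le1/g(k)$ and $\min\{1,k2^{-j}\}/g(2^j)\le1/g(k)$. So $\Lambda_k\le2/g(k)$, which proves the lower bound.

Now let $\pi$ be any nontrivial prior, and choose $1\le j\le n$ with $k\le2^j\le2k$. Let $U$ be the space of functions supported on the atoms of $\mathcal D_j$, so that $\dim U\le2nk$. Two independent draws from $\pi$ differ with probability at least $1/2$, and in that case $\|P_U(f-f')\|^2\ge2\alpha_j/n$. By (2), $\Lambda_{2nk}(\pi)\ge\alpha_j/(2n)$. Therefore

$$\Lambda_k(\pi)\ge\frac{\alpha_j}{4n^2}\ge\frac1{8n^3g(k)}.\qquad\square$$

## 8 Open Problems

The proof of Theorem 7 uses that the state at the start of an interval is independent of the examples inside it. This fails when the learner makes several passes. Is the sample complexity with $q$ passes governed by $\mathrm{SpDim}_{qs}$?

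When $\log|X|$ is much larger than $L$, as for sparse parities, there is a wide range between $\delta^{-2}$ bits and the memory needed to store the sample. We do not determine the curve in that range, nor at constant noise rates. Finally, the characterization concerns memory and examples only. Its analogue for running time remains open.
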